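# Error Floor and Optimal Miss Exponent of Blind Multiple-Antenna Detection with Multiple Primary User Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliably a secondary user with $n$ antennas and $m$ observations can detect $k\ge n$ equal-power Gaussian signals in IID Rayleigh fading, when its false alarm constraint must hold at every noise level. We first show that the fading-averaged miss probability of every such detector has a positive floor, which no increase in SNR removes. We then let the dimensions grow with $n/m\to c\in(0,1)$ and $k/n\to\beta>1$. For every positive noise level and all data matrices of bounded normalized spectrum, we evaluate the fading-averaged likelihood up to a factor $e^{o(n^2)}$ in terms of three scalar equations. This gives the exact exponent, at speed $n^2$, of the smallest miss probability at a fixed false alarm level. A detector that knows neither $k$ nor the SNR attains it. The sphericity test has a strictly smaller exponent at every SNR, and its share of the optimal exponent can be arbitrarily small.

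## I. Introduction

A cognitive radio must decide whether primary users (PUs) are transmitting before it uses their band. With several antennas it can do so without knowing the noise level, by testing whether the received covariance matrix is proportional to the identity. When there are at least as many PU signals as antennas, the generalized likelihood ratio test (GLRT) is the sphericity test [2]–[4]. Morales-Jimenez, Louie, McKay and Chen [1] analyzed this test when $n$, $m$ and $k$ are large and comparable, and derived rules for its threshold. They refer to it as the optimal detector. This raises the question of how much any other detector could gain in their regime.

Optimality has mostly been studied for weak signals. There the GLRT can lose power to John's test [5], [6], and power envelopes and local optimality results are available [7], [8]. At the fixed SNR considered in [1], however, many tests have detection probability tending to one, and they must be compared through error exponents. Bianchi *et al.* [9] computed such exponents for a single PU signal. In that case one eigenvalue matters and the speed is $n$. With $k\ge n$, the whole spectrum matters and the speed is $n^2$.

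The obstacle is the likelihood averaged over the channel. Couillet and Debbah [10] expressed it exactly as an alternating sum, from which the exponent cannot be read off. Spherical integral asymptotics [11], [12] lead to an infinite-dimensional variational problem. For a real-valued analogue, Troiani *et al.* [13] evaluated the likelihood on data that are typical of the signal model. A miss occurs on data that look like noise, which are atypical for that model.

In this paper, we evaluate the likelihood on arbitrary bounded spectra for the IID Rayleigh scenario of [1]. We deduce a lower bound on the miss probability of all blind detectors, attain its exponent, and show that the GLRT does not. To our knowledge, neither this evaluation nor the optimal exponent was previously known.

The form of our solution comes from matrix models with an external field. The noiseless case is of the type solved by the method of Brézin and Gross [14], [15]. Rational parametrizations are known for generalized Kontsevich models as formal series [16], and our residue computations follow the calculus of [17]. The passage from a heat equation to a Hamilton–Jacobi equation is Matytsin's idea [11]. Our task is to find the solution for the noisy model and to prove that it exists, is unique and equals the true limit over the whole parameter range.

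## II. Problem Statement

The $n\times m$ data matrix follows one of the hypotheses
$$\mathcal H_0:\ \mathbf X=\sqrt s\,\mathbf N,\qquad \mathcal H_1:\ \mathbf X=\mathbf H\mathbf S+\sqrt\tau\,\mathbf N .\tag{1}$$
The matrices $\mathbf H$ ($n\times k$), $\mathbf S$ ($k\times m$) and $\mathbf N$ are independent. Their entries are IID circular complex Gaussian, with variances $1/n$, $1$ and $1$, respectively. The noise level $s>0$ is unknown. The level $\tau\ge0$ is called $N_0$ in [1], and $\tau=0$ means infinite SNR.

With $\mathbf R=\mathbf H\mathbf H^\dagger+\tau\mathbf I$, the two densities are
$$\gamma_s(\mathbf X)=(\pi s)^{-nm}e^{-\|\mathbf X\|_F^2/s},\qquad p_\tau(\mathbf X)=\pi^{-nm}\,\mathrm E\big[\det\mathbf R^{-m}\operatorname{etr}(-\mathbf R^{-1}\mathbf X\mathbf X^\dagger)\big].\tag{2}$$
We write $x_1\le\dots\le x_n$ for the eigenvalues of $\mathbf Y=\mathbf X\mathbf X^\dagger/n$, and $\rho_{\mathbf X}$ for their empirical distribution.

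### A. False Alarm and Miss Probability

Fix $\alpha\in(0,1)$. A *blind detector* declares $\mathcal H_1$ with probability $\varphi(\mathbf X)$, and satisfies $\int\varphi\,\gamma_s\le\alpha$ for every $s>0$. It may be tuned to $k$ and $\tau$. Its miss probability, averaged over the fading, is $\mathrm P_{\rm M}=\int(1-\varphi)\,p_\tau$. The infimum over blind detectors is denoted by $\mathrm P^*_{\rm M}(\tau)$.

The GLRT declares $\mathcal H_1$ when $W(\mathbf Y)$ exceeds its upper $\alpha$-quantile under $\mathcal H_0$, where
$$W(\mathbf Y)=\frac{\operatorname{Tr}\mathbf Y/n}{(\det\mathbf Y)^{1/n}}.\tag{3}$$

## III. Error Floor: Non-Asymptotic Analysis

**Proposition 1.** *Let $k\ge n$ and $m\ge1$. Then $\mathrm P^*_{\rm M}(\tau)$ is nondecreasing in $\tau$, and for all $\tau\ge0$,*
$$\mathrm P^*_{\rm M}(\tau)\ge(1-\alpha)e^{-n^2}\,\Pi,\qquad \Pi=\frac{n^{nm}\Gamma(nk)}{\Gamma(nk+nm)}\prod_{i=0}^{n-1}\frac{\Gamma(k+m-i)}{\Gamma(k-i)}.\tag{4}$$
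*For $n=2$, we also have $\mathrm P^*_{\rm M}(\tau)\ge(1-\alpha)\big(\frac{k-1}{k+m-1}\big)^{3/2}$.*

*Proof:* See Appendix A.

For example, with $n=2$, $k=16$, $m=50$ and $\alpha=0.01$, every blind detector misses more than 10% of the time at every SNR. For fixed $n$ and $k$, the bound (4) decays only as $m^{-(n^2-1)/2}$. The floor is specific to full-rank signals: if $k<n\le m$, then at $\tau=0$ the rank of $\mathbf X$ separates the hypotheses without error.

## IV. Asymptotic Analysis

Put $c=n/m$, $\beta=k/n$, $\nu=1/c-1$, $b=\beta-1$ and $d=\nu-b$.

*Assumption 1:* As $n\to\infty$, the ratios $\nu$ and $b$ converge to positive finite limits, for which we use the same letters.

### A. Closed Form of the Likelihood

Let $\rho$ be a probability measure with compact support in $[0,\infty)$, or in $(0,\infty)$ if $\tau=0$. For $A,B,C>0$, set $\epsilon=\tau B$, $h=\nu-C$ and
$$Q(w)=\nu w+Aw^2-\frac{Cw^2}{w-\epsilon},\qquad q=\frac{\epsilon}{w-\epsilon}.\tag{5}$$
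The function $Q(w)/w=\nu+Aw-C(1+q)$ increases on $(\epsilon,\infty)$. Hence each $x$ in the support of $\rho$ equals $Q(w)$ for exactly one $w>\epsilon$.

We write $\langle\cdot\rangle$ for integration with respect to $\rho$, viewing $w$ and $q$ as functions of $x$. When two points occur, single brackets integrate the one marked with a tilde, and double brackets integrate both. Square brackets denote divided differences. Thus
$$Q[w,\tilde w]=h+A(w+\tilde w)+Cq\tilde q=\frac{\tilde x}{\tilde w}+Aw+C\tilde q(1+q),\tag{6}$$
and $Q'(w)=Q[w,w]>0$. Let $\kappa_j=\langle q^j/Q'\rangle$.

**Lemma 1.** *For $\nu,b>0$, the equations*
$$\sqrt A\,(1-\kappa_0)=1,\qquad B=1+\kappa_1,\qquad C(1-\kappa_2)=b\tag{7}$$
*have exactly one solution in $(0,\infty)^3$, and their Jacobian is invertible there. The solution is continuous in $(\nu,b,\tau,\rho)$, under weak convergence of measures supported in a fixed compact interval (which excludes $0$ if $\tau=0$ is allowed).*

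*Proof:* See Appendix B.

**Definition 1.** With $(A,B,C)$ the solution of (7), let
$$F_\tau(\rho)=K-\langle\phi(w)\rangle-\tfrac12\langle\langle\ln Q[w,\tilde w]\rangle\rangle,\tag{8}$$
where $\phi(w)=2\sqrt A\,w+\nu\ln w-b\ln(w-\epsilon)-BCq$ and
$$\begin{aligned}K={}&\frac{(d-1)^2}{4}\ln A-bd\ln B+\frac{b^2}{2}\ln C+\frac{(d-1)h}{\sqrt A}-\frac{h^2}{4A}+B(\nu C+\nu b-2bC)\\&-\frac{B^2Ch}{2}+\tau\big[1+(b-BC)(B\sqrt A-1)^2\big]-\frac{\beta^2}{2}\ln\beta-\frac34(\nu^2-\beta^2).\end{aligned}\tag{9}$$

**Theorem 1.** *Under Assumption 1, for fixed $\tau>0$ and $L>1$,*
$$n^{-2}\ln\big(\pi^{nm}p_\tau(\mathbf X)\big)-F_\tau(\rho_{\mathbf X})\to0\tag{10}$$
*uniformly over all $\mathbf X$ with $x_n\le L$. For $\tau=0$, the same holds uniformly over $1/L\le x_1\le x_n\le L$.*

*Proof:* See Appendices C and D.

For example, if $k=m$ and $\tau=0$, then with $\Lambda(z)=\frac12z^2\ln z-\frac34z^2$,
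$$F_0(\rho)=\Lambda(b)-\Lambda(\beta)-2\langle\sqrt x\rangle-\tfrac12\langle\langle\ln(\sqrt x+\sqrt{\tilde x})\rangle\rangle .$$

### B. Optimal Miss Exponent

Let $\mu_s$ be the Marchenko–Pastur law with density $\sqrt{(sx_+-x)(x-sx_-)}/(2\pi sx)$, where $x_\pm=(\sqrt{\nu+1}\pm1)^2$. Under $\gamma_s$, the measure $\rho_{\mathbf X}$ converges to $\mu_s$ and the extreme eigenvalues converge to $sx_\pm$, in probability [20].

**Theorem 2.** *Under Assumption 1, for fixed $\tau\ge0$ and $\alpha\in(0,1)$,*
$$-n^{-2}\ln\mathrm P^*_{\rm M}(\tau)\to E^*(\tau)=\min_{s>0}\Big\{-\frac{1+\ln s}{c}-F_\tau(\mu_s)\Big\}.\tag{11}$$
*Moreover,*
$$E^*(0)-\tau\le E^*(\tau)\le E^*(0)<\infty.\tag{12}$$

*Proof:* See Appendix E.

Thus $E^*(0)$ is the exact exponent of the floor. To evaluate it, one has $B=1$ and $C=b$, and only the equation $A^{-1/2}+\langle(d^2+4Ax)^{-1/2}\rangle=1$ remains.

*Remark 1 (The case $\beta=1$):* Let $\tau>0$ and $x_n\le L$. An extra column of $\mathbf H$ increases $m\ln\det\mathbf R$ by at most $m/\tau$ in conditional mean. It decreases $\operatorname{Tr}(\mathbf R^{-1}\mathbf X\mathbf X^\dagger)$ by at most $nL/\tau$. By Jensen's inequality, $\ln p_\tau$ changes by $O(n)$. Hence, for $\tau>0$, (10) and (11) extend to $k=n$, with $F_\tau$ replaced by its limit as $b\downarrow0$.

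## V. Detector Design

Let $\hat s=\|\mathbf X\|_F^2/(nm)$, and let $\zeta_i$ be the $(i/n)$-quantile of $\mu_1$. In the spirit of Hoeffding's universal test [19], declare $\mathcal H_1$ when
$$\max_i|x_i/\hat s-\zeta_i|>\eta_n,\tag{13}$$
where $\eta_n$ is the smallest threshold with false alarm probability at most $\alpha$. This rule uses neither $k$ nor the noise level.

**Proposition 2.** *Under Assumption 1, the detector (13) satisfies $-n^{-2}\ln\mathrm P_{\rm M}\to E^*(\tau)$ for every $\tau\ge0$.*

*Proof:* See Appendix E.

We now compare this with the GLRT, for which we write $E_{\rm G}(\tau)=\limsup_n(-n^{-2}\ln\mathrm P_{\rm M})$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For every $\tau\ge0$, we have $E_{\rm G}(\tau)<E^*(\tau)$. The same strict inequality holds for John's test, which is based on $\operatorname{Tr}\mathbf Y^2/(\operatorname{Tr}\mathbf Y)^2$.*

*(b) For each $\beta>1$ there is a constant $M_\beta$ such that, for all $c\in[1/2,1)$,*
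$$\limsup_{\tau\to\infty}\frac{E_{\rm G}(\tau)}{E^*(\tau)}\le\frac{M_\beta}{-\ln(1-c)-c}.\tag{14}$$

*Proof:* See Appendix F.

The miss probability of the GLRT therefore exceeds the optimum by a factor exponential in $n^2$. The right side of (14) vanishes as $c\uparrow1$. This is a large-deviation counterpart of the known loss of local power in that limit [6].

## VI. Conclusion

For equal-power Gaussian signals in IID Rayleigh fading with $k\ge n$, blind detection has an error floor. Under Assumption 1, we have found the optimal miss exponent at every SNR, given a detector that attains it, and shown that the sphericity test does not. The asymptotic results hold up to factors $e^{o(n^2)}$, so they do not rank detectors at a given small $n$.

## Appendix

Throughout, $M$ denotes a constant that does not depend on $n$ and may change from line to line.

### A. Proof of Proposition 1

Adding independent white noise to the input of a blind detector gives another blind detector. This proves monotonicity, so we may take $\tau=0$.

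The matrix $\mathbf T=\mathbf R^{-1}$ is unitarily invariant. Jensen's inequality over its eigenvectors gives
$$p_0(\mathbf X)\ge\pi^{-nm}\mathrm E\big[\det\mathbf T^m e^{-\|\mathbf X\|_F^2\operatorname{Tr}\mathbf T/n}\big]=\mathrm E\big[W(\mathbf T)^{-nm}\gamma_{n/\operatorname{Tr}\mathbf T}(\mathbf X)\big].$$
Integrating against $1-\varphi$ yields $\mathrm P^*_{\rm M}\ge(1-\alpha)\mathrm E[W(\mathbf T)^{-nm}]$.

The Wishart integral and the independence of $\operatorname{Tr}\mathbf R$ and $\mathbf R/\operatorname{Tr}\mathbf R$ give $\mathrm E[W(\mathbf R)^{-nm}]=\Pi$. Weighting the law of $\mathbf R/\operatorname{Tr}\mathbf R$ by $W(\mathbf R)^{-nm}/\Pi$ replaces $k$ by $k+m$. Denote the new expectation by $\mathrm E'$. Since $W\ge1$,
$$\mathrm E[W(\mathbf T)^{-nm}]\ge\Pi\,e^{-nm\,\mathrm E'\ln W(\mathbf T)},$$
and
$$\mathrm E'\ln W(\mathbf T)\le\ln\frac{\mathrm E'\operatorname{Tr}\mathbf T\;\mathrm E'\operatorname{Tr}\mathbf R}{n^2}=\ln\frac{k+m}{k+m-n}\le\frac nm .$$
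This proves (4).

For $n=2$, we have $W(\mathbf T)=W(\mathbf R)$ and $\Pi=\prod_{j=k-1}^{k+m-2}(1+\frac3{2j})^{-1}$. The inequality $1+\frac3{2j}\le(1+\frac1j)^{3/2}$ finishes the proof. ∎

### B. Proof of Lemma 1

*1) Bounds.* By (6), $C(\kappa_1+\kappa_2)\le1$ and $Q'\ge\max\{A\tau,2\sqrt{Ax}\}$. At a solution, $\kappa_0<1$, $\kappa_2<1$ and $\kappa_1^2\le\kappa_0\kappa_2$. Hence
$$1<\sqrt A\le1+\min\{1/\tau,\tfrac12\langle x^{-1/2}\rangle\},\qquad 1\le B<2,\qquad b\le C\le\beta.\tag{15}$$

*2) Auxiliary functions.* For arbitrary $A,B,C>0$, define
$$t(w)=\frac1w+\Big\langle\frac1{Q'(\tilde w)(\tilde w-w)}\Big\rangle,\qquad G(x)=\Big\langle\frac1{x-\tilde x}\Big\rangle .$$
With $x=Q(w)$, their sum is
$$u(x)=t+G=\frac1w+\Big\langle\frac{C\tilde q^2/(w-\epsilon)-A}{Q[w,\tilde w]\,Q'(\tilde w)}\Big\rangle.\tag{16}$$
It is analytic on $(0,\infty)$ and near the support of $\rho$. At a solution of (7), the last form in (6) gives
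$$\frac1{\sqrt A\,w}=\frac{1-\kappa_0}{w}\le u\le\frac{1+\kappa_1}{w}=\frac Bw\le\frac1\tau.\tag{17}$$

In parts 3 and 4 we assume $\tau>0$. Near $w=0$, $\epsilon$ and $\infty$, respectively, we then have
$$t=\frac\nu x+O(1),\qquad t=\frac{1+\kappa_1}{\tau B}+\frac{C(1-\kappa_2)}x+O(x^{-2}),\qquad t=\frac{\sqrt A(1-\kappa_0)}{\sqrt x}+O(x^{-1}).\tag{18}$$

*3) At a solution, $Q'$ and $t'$ have no common zero.* The function $Q'=h+2Aw+Cq^2$ has three zeros, counted with multiplicity. None equals $0$ or $\epsilon$. Let $a$ be one of them, and put $\eta=q(a)$ and $r=a/(w-a)$. Then $a^2t'(a)=\langle r^2/Q'\rangle-1$. Since $\kappa_0,\kappa_2<1$, it suffices to find $\lambda\in[0,1]$ such that
$$\operatorname{Re}r^2\le1-\lambda+\lambda q^2\quad\text{on the support of }\rho.\tag{19}$$

Subtracting $\operatorname{Re}Q'(a)=0$ from $Q(w)/w\ge0$ gives
$$A(w-2\operatorname{Re}a)\ge C(q+\operatorname{Re}\eta^2).\tag{20}$$
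Also, $|r|\le1$ if and only if $w\ge2\operatorname{Re}a$. For real $a$, (19) therefore holds with $\lambda=0$.

Let $a$ be nonreal. Then $\eta$ is a root of $Cz^3+(h+2A\epsilon)z+2A\epsilon$. This cubic is positive at $0$, equals $-\nu$ at $-1$, and has roots summing to zero. Thus $s=2\operatorname{Re}\eta$ lies in $(0,1)$. Put $P=|\eta|^2$ and $D=q^2-sq+P$. From $r=(1+\eta)q/(\eta-q)$,
$$|r|^2-1=\frac{(1+q)((s+P)q-P)}D,\qquad(\operatorname{Im}r)^2=\frac{q^2(1+q)^2(P-s^2/4)}{D^2}.$$

*Case $P\le s$.* If $|r|>1$, then $q>P/(s+P)$, while (20) gives $q<P-s^2/2$. So $(s+P)(P-s^2/2)-P>0$. This expression is convex in $P$ and equals $-s^3/2$ at $P=0$ and $-s(1-s)^2$ at $P=s$, a contradiction. Hence $\lambda=0$ works.

*Case $P>s$.* Take $\lambda=P/(1+P)$. Then
$$\begin{aligned}\frac{D\,[\operatorname{Re}r^2-1+\lambda-\lambda q^2]}{1+q}&=\frac{sq(1+Pq)}{1+P}-\lambda(q-1)^2(1+q)-\frac{2(P-s^2/4)q^2(1+q)}D\\&\le\lambda(1+q)\Big[q-(q-1)^2-\tfrac32\min\{1,q^2\}\Big].\end{aligned}$$
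Here we used $s\le\min\{1,P\}$, $P-s^2/4\ge3P/4$ and $D\le q^2+P$. The last bracket is negative, since $\frac52q^2-3q+1$ and $q^2-3q+\frac52$ have negative discriminants. This proves (19).

*4) The Jacobian is invertible.* Take a vector in its kernel, and denote differentiation along it at fixed $w$ by a dot. Consider the differential form
$$(\dot t\,Q'-\dot Q\,t')\,\mathrm dw .$$
It equals $\mathrm dx$ times the variation of $t$ at fixed $x$.

By (16), this form is holomorphic across the image of the support, because $G$ does not vary. The coefficients displayed in (18) are stationary along the kernel. Hence the form is holomorphic at $0$ and $\epsilon$ and has at most a simple pole at $\infty$. It must vanish, so $\dot Qt'=\dot tQ'$.

By part 3, $\dot Q$ then vanishes at all three zeros of $Q'$, with multiplicity. But
$$\frac{\dot Q}{w^2}=\dot A-\frac{\dot C}{w-\epsilon}-\frac{C\tau\dot B}{(w-\epsilon)^2}$$
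has at most two zeros unless the vector is zero.

*5) Continuation.* At $\tau=0$, (7) reads $B=1$, $C=b$ and $A^{-1/2}+\langle(d^2+4Ax)^{-1/2}\rangle=1$. This has exactly one solution, and it is nondegenerate. The equations are smooth up to $\tau=0$ when the support avoids $0$.

Any pair $(\rho,\tau)$ can be joined to this case by translating $\rho$ to the right and then decreasing $\tau$. Along the path, (15) confines all solutions to a compact set, and all are nondegenerate. By the implicit function theorem their number is constant, hence one. Compactness and uniqueness also give continuity. ∎

### C. Derivatives of $F_\tau$

**Lemma 2.** *If $\rho$ is transported along a smooth vector field $\xi$, the derivative of $F_\tau(\rho)$ is $-\langle\xi u\rangle$. For $\tau>0$,*
$$\partial_\tau F_\tau=\langle xu^2-\nu u\rangle-\langle\langle(xu)[x,\tilde x]\rangle\rangle,\tag{21}$$
*and this quantity also equals*
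$$\beta+\frac{(BC-b)(\nu B-\nu-BC+b)}\tau+B^2\big(2ABC-2\sqrt AC-bA\big)-B^2C\Big\langle\frac{1+q}w\Big\rangle.\tag{22}$$
*Finally, for the point mass $\delta_0$ at zero, $F_\tau(\delta_0)+(\nu+1)\ln\tau\to0$ as $\tau\to\infty$.*

*Proof:* Let $\tau>0$. The first claim for $\tau=0$ follows by continuity of its integrated form.

Put $g(w)=\langle1/(w-\tilde w)\rangle$. The function $tQ'+g$ is holomorphic across the support, so it is rational. By (7) and (18), it has the same polar parts and the same value at infinity as $\phi'$. Hence
$$tQ'=\phi'-g.\tag{23}$$

Expand $\phi$ in terms of $x=Q(w)$ near $w=0$, $\epsilon$ and $\infty$, respectively:
$$\nu\ln x+\phi_0+\cdots,\qquad \frac x\tau+b\ln x+\phi_1+\frac{\phi_2}x+\cdots,\qquad 2\sqrt x+\frac d2\ln x+\phi_3+\frac{\phi_4}{\sqrt x}+\cdots.$$
Let $x_0=(\nu-2C)\epsilon+A\epsilon^2$. Up to additive constants in $\phi_0$ and $\phi_1$ that depend only on $\nu$ and $b$,
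$$\begin{aligned}\phi_0&=BC-b\ln\epsilon,\\ \phi_1&=2\sqrt A\,\epsilon+\nu\ln\epsilon-x_0/\tau-b\ln(C\epsilon^2),\\ \phi_2&=C\epsilon\big[B(h+2A\epsilon)-2\sqrt A\,\epsilon-\nu\big]-bx_0,\\ \phi_3&=-h/\sqrt A-\tfrac d2\ln A,\\ \phi_4&=C\epsilon+\frac{h^2}{4A}-\frac{dh}{2\sqrt A}+\sqrt A\,\epsilon(b-BC).\end{aligned}$$

*Stationarity.* Vary $(A,B,C)$ in (8), starting at the solution. At fixed $x$, the variations of $w$ and $\phi$ are $v=-\dot Q/Q'$ and $\psi=\dot\phi+v\phi'$. Let $\oint$ denote integration around the support, divided by $2\pi i$. Then
$$\dot F-\dot K=-\langle\psi\rangle+\tfrac12\langle\langle v[w,\tilde w]\rangle\rangle=\oint\Big(\tfrac12\psi\phi'-\psi g+\tfrac12vg^2\Big)\mathrm dw.$$
The terms containing $v$ add up to $\frac12v(\phi'-g)^2$. By (23), this has no poles at the zeros of $Q'$. The integral is therefore minus the sum of the residues at $0$, $\epsilon$ and $\infty$, which are
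$$\frac\nu2\dot\phi_0,\qquad-\frac b2\dot\phi_1-\frac{\dot\phi_2}{2\tau},\qquad\Big(1-\frac d2\Big)\dot\phi_3-\dot\phi_4+\frac{\dot A}{4A}.$$
Substitution shows that
$$\frac\nu2\phi_0-\frac b2\phi_1-\frac{\phi_2}{2\tau}+\Big(1-\frac d2\Big)\phi_3-\phi_4+\frac14\ln A$$
differs from $K$ by a function of $(\tau,\nu,b)$ only. Thus $\dot F=0$.

*Derivative in $\rho$.* By stationarity we may hold $A,B,C$ fixed. The derivative is $-\langle\xi\,((\phi'-g)/Q'+G)\rangle$, with the sum continued across the support. By (16) and (23), this is $-\langle\xi u\rangle$.

*Derivative in $\tau$.* Holding $A$, $C$ and $\epsilon$ fixed in (8) and (9) gives
$$\partial_\tau F_\tau=\beta+\frac{bd}\tau+\frac{\phi_2+C\epsilon^2g(\epsilon)}{\tau^2},\tag{24}$$
which is (22).

Since $t=u-G$, the right side of (21) equals $-\oint(xt^3/3-\nu t^2/2)\,\mathrm dx$. We take residues in the $w$-plane. The residue at $0$ vanishes. By (23), near $\epsilon$ and $\infty$, respectively,
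$$t=\frac1\tau+\frac bx-\frac{\phi_2+C\epsilon^2g(\epsilon)}{x^2}+\cdots,\qquad t=\frac1{\sqrt x}+\frac{d-1}{2x}+\cdots.$$
The residue at $\epsilon$ gives the last two terms of (24). At $\infty$, where $x$ has a double pole, the residue is $\nu-d+1=\beta$. This proves (21).

*Large $\tau$.* For $\rho=\delta_0$, we have $C(1+q)=\nu+Aw$. By (15), $Cq\sim B\tau$ and $Q'\sim Cq^2$. Then (7) gives $C\to\beta$, $B=1+(1+o(1))/\tau$ and $A=1+O(\tau^{-2})$. It follows that
$$w-\epsilon\to\beta,\qquad w=\tau+1+\beta+o(1),\qquad BCq=\tau+\nu+2+o(1),\qquad Q'\sim\tau^2/\beta.$$
Therefore
$$\phi+\tfrac12\ln Q'=\tau+(\nu+1)\ln\tau+2\beta-\nu-(b+\tfrac12)\ln\beta+o(1).$$
By (9), $K$ has the same expansion without the term $(\nu+1)\ln\tau$. ∎

### D. Proof of Theorem 1

Write $f_\tau=n^{-2}\ln(\pi^{nm}p_\tau)$, and evaluate $F_\tau$ at $\rho_{\mathbf X}$ with the finite-$n$ ratios. By continuity, using their limits changes $F_\tau$ by $o(1)$. Let $\chi_n$ be the value of $f_0-F_0$ at $\mathbf Y=\mathbf I$.

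We need two elementary bounds. The density of $\mathbf R$ is proportional to $e^{n^2\tau}\det(\mathbf R-\tau\mathbf I)^{k-n}\operatorname{etr}(-n\mathbf R)$ on $\mathbf R\succ\tau\mathbf I$, with a constant independent of $\tau$. Also, $\partial_\tau\ln p_\tau$ is the posterior mean of $n\operatorname{Tr}(\mathbf R^{-2}\mathbf Y)-m\operatorname{Tr}\mathbf R^{-1}$, which is at least $-m^2\operatorname{Tr}\mathbf Y^{-1}/(4n)$. Hence
$$-\tfrac14(\nu+1)^2\langle1/x\rangle\le\partial_\tau f_\tau\le1.\tag{25}$$

Next, fix $0<\theta<\min\{1,\nu,b\}$. Uniformly for bounded $\tau\ge0$,
$$\int\det(\mathbf I+\mathbf Y^{\pm1})^{\theta n}\,p_\tau\le e^{Mn^2}.\tag{26}$$
Indeed, $\mathbf Y$ has the law of $\mathbf R^{1/2}\mathbf V\mathbf R^{1/2}$ with $\mathbf V=\mathbf N\mathbf N^\dagger/n$, and $\det(\mathbf I+\mathbf Y^{\pm1})\le\det(\mathbf I+\mathbf R^{\pm1})\det(\mathbf I+\mathbf V^{\pm1})$. Now use $1+z\le e^z$, $1+1/z\le e^z/z$, $\mathbf R\succeq\mathbf H\mathbf H^\dagger$ and the Wishart integral.

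*Step 1: No noise.* We show that $f_0-F_0-\chi_n\to0$ uniformly on $[1/L,L]^n$, for every $L$.

Up to a constant factor, $p_0$ equals
$$\mathcal Z_j(\mathbf Y)=\int\det\mathbf R^{\,j-n}\operatorname{etr}(-n\mathbf R-n\mathbf R^{-1}\mathbf Y)\,\mathrm d\mathbf R,\qquad j=k-m=-nd.$$
With $y=\sqrt{d^2+4Ax}$, formula (16) becomes
$$u(x)=\frac{d+y}{2x}-2A\Big\langle\frac1{\tilde y(y+\tilde y)}\Big\rangle.\tag{27}$$
The substitution $\mathbf R\mapsto\mathbf Y^{1/2}\mathbf R^{-1}\mathbf Y^{1/2}$ gives $\mathcal Z_j=\det\mathbf Y^{j}\,\mathcal Z_{-j}$, and (27) has the matching symmetry in $d$. We may thus assume $j\ge0$.

We use a finite version of the link between inverse Wishart matrices and the hard edge of the Laguerre ensemble [18]. For $N>n$, let
$$\tilde{\mathcal Z}(\mathbf Y)=\int_{\mathbf\Omega\succ0}\det\mathbf\Omega^{\,j}\operatorname{etr}(-n^2\mathbf\Omega/N)\prod_{i=1}^n\det(\mathbf\Omega+x_i\mathbf I)^{-1}\,\mathrm d\mathbf\Omega,$$
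where $\mathbf\Omega$ is $N\times N$. The product equals $\det\mathbf\Omega^{-n}\,\mathrm E\operatorname{etr}(-\mathbf Y\mathbf G\mathbf\Omega^{-1}\mathbf G^\dagger)$ for a standard $n\times N$ Gaussian matrix $\mathbf G$.

Rotate $\mathbf G$ to $[(\mathbf G\mathbf G^\dagger)^{1/2},\mathbf 0]$. Write the $n\times n$ Schur complement of $\mathbf\Omega$ as $(N/n)\mathbf R$. Integrating out the other blocks and then $\mathbf G$ gives
$$\tilde{\mathcal Z}(\mathbf Y)\propto\int\det\mathbf R^{\,j-n}\operatorname{etr}(-n\mathbf R)\det\big(\mathbf I+\tfrac nN\mathbf R^{-1}\mathbf Y\big)^{-N}\mathrm d\mathbf R.$$
This integral decreases to $\mathcal Z_j$ as $N\to\infty$. By Dini's theorem, we can choose $N\ge n^2$ so that the two agree within a factor $2$ on $[1/n,n]^n$.

Under the probability measure defined by $\tilde{\mathcal Z}$, let $\omega(x)=n^{-1}\operatorname{Tr}(\mathbf\Omega+x\mathbf I)^{-1}$. Then $\partial_{x_i}\ln\tilde{\mathcal Z}=-n\,\mathrm E\omega(x_i)$. By Lemma 2 and integration along a segment from $\mathbf Y=\mathbf I$, it suffices to prove that $\mathrm E\omega-u\to0$ uniformly.

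Integration by parts in the eigenvalues $z$ of $\mathbf\Omega$, with the vector field $z/(x+z)$, gives for $x>0$
$$\mathrm E\Big[x\omega^2-d\,\omega-\langle(x\omega)[x,\tilde x]\rangle+\frac nNx\omega\Big]=1.\tag{28}$$
The divided difference is at most $\omega(x)$, so $x(\mathrm E\omega)^2\le1+\mathrm E\omega$. The functions $\mathrm E\omega$ therefore form a normal family on $\mathbb C\setminus(-\infty,0]$. The eigenvalues of $\mathbf\Omega$ form a determinantal process with a Hermitian projection kernel, so
$$\operatorname{Var}\omega(x)\le n^{-2}\,\mathrm E\operatorname{Tr}(\mathbf\Omega+x\mathbf I)^{-2}\le\frac{\mathrm E\omega(x)}{nx}.$$

Take any subsequence along which $\rho_{\mathbf X}\to\rho$ and $\mathrm E\omega\to\omega_\infty$. The function $P=2x\omega_\infty-d-xG$ maps the upper half-plane into itself. By (28),
$$P^2=(d+xG)^2+4x\Big(1-\Big\langle\frac{\tilde x\,\omega_\infty(\tilde x)}{x-\tilde x}\Big\rangle\Big).$$
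The right side is holomorphic off the support of $\rho$. It behaves as $4x$ at infinity and equals $d^2$ at zero. Let $-s\le0$ be its leftmost real zero.

To the left of $-s$, the boundary values of $P$ have argument $\pi/2$. Since $\arg P\in[0,\pi]$, the zero of $P^2$ is simple and $P>0$ just to its right. A self-map of the upper half-plane increases along intervals where it is real, so there is no further zero in $(-s,0]$.

By reflection, $P/\sqrt{x+s}$ is holomorphic off the support and tends to $2$ at infinity. Its singular part is that of $-xG/\sqrt{x+s}$. Liouville's theorem gives
$$P=\sqrt{x+s}\,\Big(2-\Big\langle\frac{\tilde x}{\sqrt{\tilde x+s}\,(x-\tilde x)}\Big\rangle\Big).$$
Define $A$ by $2\sqrt A=2+\langle(x+s)^{-1/2}\rangle$. Then $P(0)^2=d^2$ gives $4As=d^2$, so $A$ solves (7). Solving for $\omega_\infty$ gives (27). As the subsequence was arbitrary, Step 1 follows.

*Step 2: Small noise.* For $0<\delta<1$, let $\Theta=\langle\min\{1,\delta/x\}\rangle$. We claim that, uniformly on $[0,L']^n$,
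$$|f_\delta-F_\delta-\chi_n|\le M(\delta+\Theta)+o(1),\tag{29}$$
where $M$ depends on neither $\delta$ nor $L'$.

The partial derivatives of $f_\delta$ and $F_\delta$ in $x_i$ lie in $[-1/(n\delta),0]$, by (2) and (17). Replacing each $x_i$ by $\max\{x_i,\delta\}$ therefore changes each function by at most $\Theta$. After this replacement, $\delta\langle1/x\rangle=\Theta$. By Step 1 and (25), it remains to show that $|\partial_\tau F_\tau|\le M(1+\langle1/x\rangle)$ for $0<\tau\le\delta$.

By (15), $A\le2+\langle1/x\rangle$, so $A\epsilon\le6$. Then $C(1+q)\le\nu+A\epsilon(1+1/q)$ gives $q\le M$. From $x\le\nu w+Aw^2$ and $Q'\ge x/w$,
$$\frac1w\le\frac\nu x+\sqrt{\frac Ax},\qquad 0\le BC-b=\Big\langle\frac{Cq(1+q)}{Q'}\Big\rangle\le C\epsilon\Big\langle\frac{(1+q)^2}x\Big\rangle.$$
Substitution in (22) proves the required bound.

*Step 3: Arbitrary noise.* Fix $\tau>0$ and $\delta<\min\{1,\tau/2\}$, and let $x_n\le L$. Put $\hat p_\tau=\pi^{-nm}e^{n^2(F_\tau+\chi_n)}$. By Lemma 1, this is a symmetric analytic function of the eigenvalues, hence a smooth function of $\mathbf X$.

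The true density solves $\partial_\tau p=\Delta p$, where $\Delta=\sum\partial_{X_{ij}}\partial_{\bar X_{ij}}$. On functions of the eigenvalues,
$$\Delta=\frac1n\sum_i\Big[x_i\partial_i^2+\Big(m-n+1+\sum_{j\ne i}\frac{2x_i}{x_i-x_j}\Big)\partial_i\Big].$$
Since $\partial_i\ln\hat p=-nu(x_i)$, the quantity $\Delta\hat p/(n^2\hat p)$ equals the right side of (21), apart from $O(n)$ diagonal terms of weight $n^{-2}$. For bounded spectra and noise levels in $[\delta,\tau]$, these terms are bounded uniformly in $n$, by (16), Lemma 1 and compactness. On such sets,
$$(\partial_\tau-\Delta)\hat p=O(n)\,\hat p.\tag{30}$$

Let $\mathbf X_s$, $0\le s\le T=\tau-\delta$, be Brownian motion with generator $\Delta$, started at $\mathbf X$. Let $\mathcal N$ be the event that $\|\mathbf X_s\|^2\le nL'$ for all $s$, in operator norm. For $\varpi\in\{p,\hat p\}$, let $\Pr^\varpi$ be the law obtained by adding the drift $\partial_{\bar{\mathbf X}}\ln\varpi_{\tau-s}$.

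By (2) and (17), this drift has the form $-\mathbf U_s\mathbf X_s$ with $\|\mathbf U_s\|\le1/\delta$. The running maximum of the norm of the driving Brownian motion has mean $O(\sqrt n)$. By Gronwall's inequality, some $L'=L'(L,\tau,\delta)$ gives $\Pr^\varpi(\mathcal N)\ge1/2$ for both choices of $\varpi$.

The formulas of Itô and Girsanov give
$$\Pr{}^\varpi(\mathcal N)=\mathrm E\Big[\frac{\varpi_\delta(\mathbf X_T)}{\varpi_\tau(\mathbf X)}\exp\Big(\int_0^T\frac{(\partial_\tau-\Delta)\varpi}{\varpi}(\tau-s,\mathbf X_s)\,\mathrm ds\Big);\mathcal N\Big].$$
By (30), $\varpi_\tau(\mathbf X)=e^{O(n)}\mathrm E[\varpi_\delta(\mathbf X_T);\mathcal N]$. Dividing the two identities, we obtain
$$\frac{\hat p_\tau(\mathbf X)}{p_\tau(\mathbf X)}=e^{O(n)}\,\mathrm E_*\Big[\frac{\hat p_\delta}{p_\delta}\Big],\tag{31}$$
where $\mathrm E_*$ refers to the law of $\mathbf X_T$ weighted by $p_\delta(\mathbf X_T)\mathbf 1_{\mathcal N}$ and normalized.

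That law has density at most $2(\pi T)^{-nm}p_\delta/p_\tau(\mathbf X)$. Jensen's inequality in (2) gives
$$p_\tau(\mathbf X)\ge(\pi\tau)^{-nm}e^{-(mk+n\operatorname{Tr}\mathbf Y)/\tau}.\tag{32}$$
The density is therefore at most $e^{Mn^2}p_\delta$, with $M$ independent of $\delta$. So (26) also holds under $\mathrm E_*$.

Splitting the eigenvalues at $\sqrt\delta$ shows that
$$\Theta\le\sqrt\delta+\frac{2\ln\det(\mathbf I+\mathbf Y^{-1})}{n\ln(1/\delta)}.$$
For small $\delta$, Jensen's inequality now yields $|n^{-2}\ln\mathrm E_*e^{\pm Mn^2\Theta}|\le M'/\ln(1/\delta)$, with $M'$ independent of $\delta$. Insert (29) into (31), let $n\to\infty$, and then let $\delta\to0$. We obtain $f_\tau-F_\tau-\chi_n\to0$ uniformly on $[0,L]^n$.

*Step 4: The constant.* Take $\mathbf X=\mathbf 0$. By (2) and (32), $|f_\tau+(\nu+1)\ln\tau|\le(\nu+1)\beta/\tau$. Since $\chi_n$ does not depend on $\tau$, Step 3 and the last claim of Lemma 2 force $\chi_n\to0$. ∎

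### E. Proof of Theorem 2 and Proposition 2

Let $E(s)$ be the continuous function in braces in (11). Choose sets $\mathcal T_n(s)$ of $\gamma_s$-probability tending to one, on which $\rho_{\mathbf X}$ and the extreme eigenvalues converge uniformly to their limits. By Theorem 1,
$$p_\tau/\gamma_s=e^{-n^2(E(s)+o(1))}\quad\text{on }\mathcal T_n(s).\tag{33}$$
Every blind detector therefore satisfies
$$\mathrm P_{\rm M}\ge(1-\alpha-o(1))\,e^{-n^2(E(s)+o(1))}.$$
Comparing (33) with (26) also gives $E(s)\ge\theta|\ln s|-M$, so the minimum in (11) is attained. This proves the lower bound on the miss probability.

For the detector (13), we have $\eta_n\to0$. On its acceptance region, all $x_i/\hat s$ lie in $[x_-/2,2x_+]$ for large $n$. By (26), the part of this region with $\hat s\notin[1/L,L]$ has $p_\tau$-probability at most $e^{-n^2(\theta\ln L-M)}$, which is negligible for large $L$.

On the remaining part, Theorem 1 gives
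$$p_\tau(\mathbf X)\le(\pi e\hat s)^{-nm}e^{-n^2(E^*(\tau)-o(1))}.$$
In polar coordinates,
$$\int_{1/L\le\hat s\le L}(\pi e\hat s)^{-nm}\,\mathrm d\mathbf X=\frac{2(nm/e)^{nm}\ln L}{\Gamma(nm)}=O(n).$$
This proves Proposition 2 and (11). Finally, (12) follows from the monotonicity in Proposition 1 and from $p_\tau\le e^{n^2\tau}p_0$, which is a consequence of (25). ∎

### F. Proof of Theorem 3

*(a)* Let $s$ attain the minimum in (11), and take $\rho=\mu_s$. The function $u$ is analytic on $(0,\infty)$. By (17), it has exact order $x^{-1/2}$ at infinity. It therefore agrees with no rational function on any interval.

In particular, $1/s-u$ and $1/\langle x\rangle-1/x$ are linearly independent on the support of $\mu_s$. Choose a smooth $\xi$, compactly supported in $(0,\infty)$, such that
$$\langle\xi\,(1/s-u)\rangle>0,\qquad\langle\xi\,(1/\langle x\rangle-1/x)\rangle<0.\tag{34}$$

For small $\eta>0$, apply $\Psi(x)=x+\eta\xi(x)$ to the eigenvalues of $\mathbf Y$, keeping the singular vectors of $\mathbf X$. The second expression in (34) is the $\eta$-derivative of the limit of $\ln W$ on $\Psi(\mathcal T_n(s))$. The GLRT threshold converges to the unperturbed limit of $W$. Hence the GLRT declares $\mathcal H_0$ on all of $\Psi(\mathcal T_n(s))$ for large $n$.

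The radial part of Lebesgue measure is proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{m-n}$. The volume of $\mathcal T_n(s)$ is $(\pi es)^{nm}e^{o(n^2)}$. By Theorem 1 and a change of variables,
$$-E_{\rm G}\ge\frac{1+\ln s}c+F_\tau(\Psi_\#\mu_s)+\langle\langle\ln\Psi[x,\tilde x]\rangle\rangle+\nu\Big\langle\ln\frac{\Psi(x)}x\Big\rangle,$$
where $\Psi_\#\mu_s$ is the image of $\mu_s$ under $\Psi$.

At $\eta=0$, the right side equals $-E^*$. On its support, the Marchenko–Pastur law satisfies $2\,\mathrm{p.v.}\langle1/(x-\tilde x)\rangle=1/s-\nu/x$. With Lemma 2, this shows that the derivative of the right side at $\eta=0$ is $\langle\xi(1/s-u)\rangle>0$. Thus $E_{\rm G}<E^*$.

For John's test, replace $1/\langle x\rangle-1/x$ by $x/\langle x^2\rangle-1/\langle x\rangle$.

*(b)* Put $v=\beta/(\beta+\tau)^2$. In this part, $M$ depends only on $\beta$.

We first bound $E^*$ from below. Under $\mathcal H_1$, the singular value distribution of $\mathbf X/\sqrt{n(\beta+\tau)}$ converges to a law supported in $[0,M]$ [20]. Its second moment is $1/c$. Its fourth moment, divided by the squared second moment, is $1+c+v$. For pure noise of any level, this ratio is $1+c$. The limit is therefore at Wasserstein-1 distance at least $v/M$ from every pure-noise limit, and hence, for large $n$, from every distribution accepted by (13).

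Move the standard Gaussian vector $(\sqrt n\,\mathbf H,\mathbf S,\mathbf N)$ by a Euclidean distance $rn$, with $r\le1$, from a typical point. The nuclear norm of a product is at most the product of the Frobenius norms. So $\mathbf X/\sqrt{n(\beta+\tau)}$ changes by at most $Mrn$ in nuclear norm. By Mirsky's inequality, its singular value distribution moves by at most $Mr$.

The miss event of (13) thus lies at distance at least $vn/M$ from a set of probability tending to one. Gaussian concentration gives
$$E^*(\tau)\ge v^2/M.\tag{35}$$

We next bound $E_{\rm G}$ from above. By [1, Theorem 2], $\ln W(\mathbf V)\to\ell(\nu)=1-\nu\ln(1+1/\nu)$ in probability, and $-\ell'(\nu)=-\ln(1-c)-c$. Also, $\ln W(\mathbf R)$ converges to a number $D>0$, with $D\sim v/2$ as $\tau\to\infty$. For large $\tau$, choose $j>0$ with $\ell(\nu)-\ell(\nu+j)=2D$. Then $j\sim v/(-\ell'(\nu))$.

Given the spectra of $\mathbf R$ and $\mathbf V$, the mean of $W(\mathbf Y)$ is $W(\mathbf R)W(\mathbf V)$, by unitary invariance. Suppose that $\mathbf R$ is typical and $|\ln W(\mathbf V)-\ell(\nu+j)|<\delta$, where $0<\delta<D/2$. By Markov's inequality, the conditional miss probability is then bounded away from zero.

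Weighting the law of $\mathbf V/\operatorname{Tr}\mathbf V$ by $W(\mathbf V)^{-n\lfloor jn\rfloor}$ adds $\lfloor jn\rfloor$ degrees of freedom, which makes this event for $\mathbf V$ typical. The normalizing constant is at least $e^{-n^2(j\ell(\nu)+o(1))}$. The event therefore has original probability at least $e^{-n^2(2jD+j\delta+o(1))}$. Letting $\delta\to0$ gives
$$E_{\rm G}(\tau)\le2jD\sim\frac{v^2}{-\ln(1-c)-c}\qquad(\tau\to\infty).$$
Together with (35), this proves (14). ∎
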